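# Swiss-Guided Identify-Then-Exploit: Exact Minimax Limits for Dueling Bandits with a Condorcet Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$-armed dueling bandits in which a Condorcet winner beats every opponent with probability at least $1/2+g$ and the other preferences are arbitrary. We show that, to first order in $N$, this problem is equivalent to searching for one biased coin among fair coins at the price of two flips per duel. The reduction gives a single policy, *Swiss-Guided Identify-Then-Exploit* (SG-ITE), that attains (1) the exact minimax identification error at every budget; (2) the exact minimax weak regret at every horizon; and (3) the optimal leading terms of fixed-confidence identification and strong regret. The first two limits are explicit for every $g$. We also prove that no policy attains the weak-regret limit at two different gaps, and give a parameter-free winner-stays rule that comes within a factor $(1+\sqrt2)/2$ of it for small gaps.

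## 1 Introduction

In a dueling bandit, the learner selects two arms and observes which one wins. When a Condorcet winner $a^\star$ exists, three objectives are standard. Best arm identification (BAI) asks for $a^\star$. Weak regret counts the rounds that omit $a^\star$. Strong regret counts the rounds other than $(a^\star,a^\star)$. In ordinary bandits, identification and regret conflict (Bubeck et al., 2009), and exploring before committing loses a factor in the leading term of the regret (Garivier et al., 2016). Wang and Ding (2026) suggest that duels are different, and support this with one identification routine and separate policies that are linear in $N$ for each objective. Bounds up to constants cannot exclude a conflict in the leading term. We therefore ask: *What are the exact limits of these objectives, and can one policy reach all of them?*

There are two obstacles. First, an efficient duel must test both of its arms, but the nonwinners can bias each other's tests in unknown and cyclic ways. Second, weak regret requires a promising arm to stay in every duel. This halves the number of arms under test, and the promising arm may be a decoy.

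**Table 1.** Minimax values with a known lower bound $g$ on the winner gap. SG-ITE attains all four. The curve $\beta$ is defined in (1), and $I=\mathrm{kl}(\frac12+g,\frac12-g)$.

| Objective | Regime | Minimax value |
|---|---|---|
| BAI error after $t$ duels | every $t$, $N\to\infty$ | $\beta(t/N)+o(1)$ |
| Weak regret | every $T\le\infty$, $N\to\infty$ | $N\int_0^{T/N}\beta(s)\,ds+o(N)$ |
| Expected time of $\delta$-BAI | $\delta\to0$ | $(1+o(1))(N-1)\log(1/\delta)/I$ |
| Strong regret | $T\to\infty$ | $(1+o(1))(N-1)\log T/I$ |

In this work, we remove both obstacles without any first-order loss. We pair only arms with identical records, as in a Swiss tournament. Exactly half of each group then wins, whatever the preferences are. When a champion must be kept, it duels half of a group, and the other half receives *synthetic* outcomes that imitate the winner. Both operations make the nonwinners look like fair coins at half a duel per flip. Table 1 summarizes the consequences. Related work is discussed in Appendix A, and all proofs are in the later appendices.

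## 2 Problem Formulation

At round $t$, the learner selects $(i_t,j_t)\in[N]^2$, and $i_t$ wins with probability $p_{i_t,j_t}$, where $p_{i,j}=1-p_{j,i}$. Policies may randomize. Fix $g\in(0,1/2)$ and put
$$p=\tfrac12+g,\quad q=1-p,\quad \varepsilon=2g,\quad \kappa=-\log(4pq),\quad I=\mathrm{kl}(p,q)=\varepsilon\log(p/q).$$

**Assumption 1 (Condorcet winner with known gap bound).** Some arm $a^\star$ satisfies $p_{a^\star,j}\ge p$ for all $j\ne a^\star$.

This is the model of Section 5 of Wang and Ding (2026). It permits ties and cycles among nonwinners. The upper bounds in Theorems 1–5 also hold if an adversary chooses each win probability from the past and the current pair, provided that $a^\star$ always wins with probability at least $p$. The *tied instance* $P_i$ has $p_{i,j}=p$ for all $j\neq i$ and all other pairs tied.

**Best-arm identification.** With a fixed budget $t$, the learner recommends an arm $\widehat a_t$ after $t$ rounds. With fixed confidence, it reports an arm at a stopping time $\tau$. It is $\delta$-correct if it reports $a^\star$ with probability at least $1-\delta$ on every instance.

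**Regret minimization.** We use the binary losses
$$R_T^{\rm weak}=\sum_{t\le T}\mathbf 1\{a^\star\notin\{i_t,j_t\}\},\qquad R_T^{\rm str}=\sum_{t\le T}\mathbf 1\{(i_t,j_t)\ne(a^\star,a^\star)\}.$$

Positive constants $C,\gamma$ depend only on $g$ and may change between lines. Theorems 1–4 assume $N\ge N_0(g)$.

## 3 Swiss-Guided Identification

### 3.1 Statistical Primitive

A *record* is a finite binary string $v$, with $1$ for a win. If $v$ has $k$ wins and $l$ losses, let $L(v)=(2p)^k(2q)^l$ be the likelihood ratio of a $p$-coin to a fair coin. Let $M(v)$ be the minimum of $L$ over all prefixes of $v$, including the empty one. Define
$$\nu(y)=\sum_{v:\,M(v)=y}2^{-|v|},\qquad A(x)=\sum_{y>x}\nu(y),\qquad Z=\int_0^1A(x)\,dx .$$
Thus $A(x)$ is the expected number of fair flips until the likelihood ratio is at most $x$. Our limits are
$$\beta(s)=\frac1Z\int_0^1\big(A(x)-2s\big)_+dx,\qquad \omega(g)=\int_0^\infty\beta(s)\,ds=\frac{\int_0^1A(x)^2dx}{4\int_0^1A(x)\,dx}.\tag{1}$$

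**Lemma 1 (One-coin search).** Let $d=-\log(2q)$.

(a) For $0<x<1$, we have $\frac2\kappa\log\frac1x\le A(x)\le\frac2\kappa(\log\frac1x+d)$.

(b) The function $\beta$ is nonincreasing and 2-Lipschitz, with $\beta(0)=1$ and $\beta(s)\le Ce^{-\kappa s}$. As $g\to0$, we have $\beta(s)=e^{-\kappa s}+O(g)$ uniformly in $s$, and $\omega(g)=(1+O(g))/(4g^2)$.

(c) Let $\xi_1,\xi_2,\dots$ be i.i.d. Bernoulli$(p)$, let $Y=\inf_{n\ge0}L(\xi_1\cdots\xi_n)$, and let $U$ be independent and uniform on $(0,1)$. Then $\Pr(Y\le x)\le x$, and $\Lambda=\frac12(A(Y)+U\nu(Y))$ satisfies $\Pr(\Lambda>s)=\beta(s)$.

### 3.2 Two Flips per Duel

Algorithm 1 adds one bit to the record of each arm in a group. It may also remove arms as *finalists*. The learner keeps at most one *champion*, which belongs to no group and is either active or inactive.

> **Algorithm 1: Split$(G,n)$**, for a group with $|G|\le n$ and $n$ even.
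> 1. If there is no active champion, pair the arms of $G$ and play one duel per pair. Mark the losers $0$ and all other arms $1$.
> 2. Otherwise, divide $G$ into two parts of size at most $n/2$. Each arm of the first part duels the champion and is marked $1$ if it wins, and $0$ if not. Each arm of the second part is independently marked $1$ with probability $p$, and $0$ otherwise, without playing. If more than $(\frac12+N^{-1/10})n$ marks are $1$, deactivate the champion.
> 3. If more than $n/2$ marks are $0$, change the surplus marks to $1$. If more than $n/2$ marks are $1$, make the surplus arms finalists.
> 4. Append each remaining arm's mark to its record.

If $a^\star\in G$, it is marked $1$ with probability at least $p$ in either mode. If $a^\star$ is the champion, the expected number of marks $1$ in line 2 is at most $qn/2+pn/2=n/2$. The synthetic outcomes therefore compensate exactly for the slot that the champion occupies.

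### 3.3 Global Winner Identification by SwissSearch

Put $\rho=(\sqrt{2p}+\sqrt{2q})/2<1$ and
$$D=\lfloor\tfrac1{10}\log_2N\rfloor,\qquad B=2^D\lceil\sqrt N/2^D\rceil,\qquad K=\lceil N/B\rceil,\qquad x_0=\rho^D .$$

> **Algorithm 2: SwissSearch**
> 1. Place the arms uniformly at random into $K$ batches of $B$ slots. All records are empty and there is no champion. The *cell* $(v,b)$ holds the arms of batch $b$ with record $v$. Its capacity is $n_v=B2^{-|v|}$.
> 2. List the cells with $|v|<D$ and $M(v)>x_0$. Sort them by decreasing $M(v)$, then increasing $b$, then increasing $|v|$.
> 3. For each listed cell in turn, apply Split with $n=n_v$ and advance a clock by $n_v/2$. Arms whose records reach length $D$ become finalists.
> 4. Hold a playoff whenever the clock has advanced by at least $N^{3/4}$ since the last playoff or the start, and once more at the end. Each waiting finalist plays the champion $m$ times, where $m$ is the least odd integer with $m\ge2g^{-2}\log N$. The majority winner is the champion and the loser is discarded. If there is no champion, the first finalist becomes one. After a playoff, the champion is active.
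> 5. Return the champion, or arm 1 if there is none.

**Theorem 1 (Swiss-guided identification).** Under Assumption 1, SwissSearch uses at most $CN\log N$ duels. It can be coupled with $\Lambda$ so that the following holds with probability at least $1-CN^{-\gamma}$. The arm $a^\star$ becomes champion by round $N\Lambda+CN^{1-\gamma}$, remains champion, and plays in every later duel of the search.

## 4 Objective-Specific Guarantees

The policy SG-ITE takes $g$ and $\delta\in(0,1)$. It runs SwissSearch and passes the result to Algorithm 3. After an abort, it starts both routines again with fresh samples. Its recommendation $\widehat a_t$ is the current champion, or arm 1 if there is none. Put $r=p/q$ and $\ell_\delta=\lceil\log_r(1/\delta)\rceil$.

> **Algorithm 3: Verify$(c,\delta)$.** For $\ell=1,2,\dots$:
> 1. *Sweep $\ell$.* For each $j\ne c$, play $(c,j)$ until $c$ has won one more duel than $j$ in this match. Abort if the total number of sweep duels in this call reaches $\lceil2N\ell/\varepsilon\rceil$ before the sweep ends.
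> 2. If $\ell\ge\ell_\delta$, report $c$ unless an arm was already reported. Then play $(c,c)$ for $\lfloor r^\ell/\ell^2\rfloor$ rounds.

### 4.1 BAI: Every Budget at Once

**Theorem 2 (Exact identification curve).** Under Assumption 1, for every $t\ge0$, SG-ITE satisfies
$$\Pr(\widehat a_t\ne a^\star)\le\beta(t/N)+CN^{-\gamma}.$$
Conversely, let any policy name a set $\Pi$ of at most two arms after $t$ rounds. Then
$$\frac1N\sum_{i=1}^N{\Pr}_{P_i}(i\notin\Pi)\ge\beta(t/N)-\frac{C\log N}{N}.$$

**Remark.** SG-ITE does not know $t$, yet it matches a policy designed for that budget and allowed a second guess. The tied instance is a Bradley–Terry instance, so assuming that model would not improve the limit.

### 4.2 Weak Regret: Every Horizon at Once

**Theorem 3 (Exact weak regret).** Under Assumption 1, for every $T\le\infty$, SG-ITE satisfies
$$\mathbb E[R_T^{\rm weak}]\le N\int_0^{T/N}\beta(s)\,ds+CN^{1-\gamma}.$$
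Every policy has expected weak regret at least $N\int_0^{T/N}\beta(s)\,ds-C\log^2N$ on some tied instance. In particular, the horizonless minimax weak regret is $(\omega(g)+o(1))N$.

**Remark.** Under the Condorcet assumption, Chen and Frazier (2017) obtain $O(N^2)$. Saad et al. (2024) establish the order $N/g^2$ after conversion to binary loss, and Wang and Ding (2026) also attain that order. To our knowledge, Theorem 3 is the first exact limit for this model.

### 4.3 Fixed Confidence and Strong Regret

**Theorem 4 (Joint optimality).** Under Assumption 1, SG-ITE is $\delta$-correct, and for every $T\ge3$,
$$\mathbb E[\tau]\le\frac{N-1}{I}\log\frac1\delta+CN\log N,\qquad \mathbb E[R_T^{\rm str}]\le\frac{N-1}{I}\log\max\Big\{T,\frac1\delta\Big\}+CN\log(N\log T).$$
Conversely, the following hold on a tied instance.

(a) Every $\delta$-correct policy with $\delta<1/2$ satisfies
$$\mathbb E[\tau]\ge\frac{(N-1)\,\mathrm{kl}(1-\delta,\delta)}{I}+\Big(1-\frac\kappa I\Big)\mathbb E[R_\tau^{\rm weak}].\tag{2}$$

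(b) Suppose a policy has expected strong regret $o(T^a)$ for every $a>0$ on every instance satisfying Assumption 1. Then $\liminf_T\mathbb E[R_T^{\rm str}]/\log T\ge(N-1)/I$.

**Remark.** The coefficient $1/I$ is known for each objective separately in related models (Appendix A). What is new is that it is attained together with Theorems 2 and 3. Since $I>\kappa$, inequality (2) also helps explain the compatibility: weak regret incurred before stopping is paid for in identification time.

## 5 Gap-Oblivious Extension

Wang and Ding (2026) ask whether the gap bound can be learned online without losing the known-gap guarantees. For exact weak regret, it cannot.

**Proposition 1 (Exact adaptation is impossible).** For $0<g'<g<1/2$, there is $\eta>0$ such that the following holds for all large $N$. Every policy has, for some $h\in\{g,g'\}$, expected weak regret at least $(\omega(h)+\eta)N$ on a tied instance with gap $h$.

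The loss can nevertheless be kept small. Let $n_i$ be the number of duels played by arm $i$, and let $S_i$ be its wins minus its losses.

> **Algorithm 4: TiltedWinnerStays.** In every round, play the two arms with the smallest indices $X_i=\sqrt{S_i^2+2\sqrt2\,n_i}-S_i$, breaking ties in a fixed order.

**Theorem 5 (Parameter-free weak regret).** For every $N\ge2$ and every Condorcet instance with minimal winner gap $\Delta^\star=\min_{j\ne a^\star}(p_{a^\star,j}-\frac12)$,
$$\mathbb E[R_\infty^{\rm weak}]\le\frac{1+\sqrt2}{2}\cdot\frac{N}{4(\Delta^\star)^2}+\frac{N}{\Delta^\star}.$$

**Remark.** For small gaps and many arms, this is within $21\%$ of the best policy that knows the gap. The bound has no dependence on gaps between nonwinners and no logarithmic factor.

## 6 Positive Global Gap

The main assumption of Wang and Ding (2026) also separates every nonwinner pair from a tie. This changes the limit by a bounded factor. Consider Condorcet instances with $|p_{i,j}-\frac12|\ge g$ for all $i\ne j$. Let $\omega_-(g)$ and $\omega_+(g)$ be the lower and upper limits, as $N\to\infty$, of their horizonless minimax weak regret divided by $N$.

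**Proposition 2 (Value of a global gap).** We have $9/(8I)\le\omega_-(g)\le\omega_+(g)\le\omega(g)$, and
$$\frac9{16}\le\liminf_{g\to0}\frac{\omega_-(g)}{\omega(g)}\le\limsup_{g\to0}\frac{\omega_+(g)}{\omega(g)}\le0.976 .$$

## 7 Limitations and Future Work

The exponent $\gamma$ in Theorems 1–3 is small, and SG-ITE is not tuned for moderate $N$. Algorithm 4 is the simpler choice there. Our results concern binary losses. Three questions remain open. *(i)* We do not determine the exact constant under a global gap. *(ii)* We do not determine the optimal gap-oblivious constant. *(iii)* Theorem 4 is sharp as $\delta\to0$ or $T\to\infty$, but not at fixed $\delta$ or for $T$ proportional to $N$.

## References

- Adler, Gemmell, Harchol-Balter, Karp, Kenyon (1994). Selection in the presence of noise: the design of playoff systems. SODA.
- Bubeck, Munos, Stoltz (2009). Pure exploration in multi-armed bandits problems. ALT.
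- Chandrasekaran, Karp (2014). Finding a most biased coin with fewest flips. COLT; arXiv:1202.3639.
- Chen, Frazier (2017). Dueling bandits with weak regret. ICML; arXiv:1706.04304.
- Garivier, Lattimore, Kaufmann (2016). On explore-then-commit strategies. NeurIPS.
- Kaufmann, Cappé, Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. JMLR.
- Komiyama, Honda, Kashima, Nakagawa (2015). Regret lower bound and optimal algorithm in dueling bandit problem. COLT.
- Lai, Poor, Xin, Georgiadis (2011). Quickest search over multiple sequences. IEEE Trans. Inf. Theory.
- Paulson (1964). A sequential procedure for selecting the population with the largest mean from $k$ normal populations. Ann. Math. Statist.
- Saad, Carpentier, Kocák, Verzelen (2024). On weak regret analysis for dueling bandits. NeurIPS.
- Saad, Thuot, Verzelen (2026). The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189.
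- Spencer (1992). Ulam's searching game with a fixed number of lies. Theoret. Comput. Sci.
- Wang, Ding (2026). Tree-guided identify-then-exploit. arXiv:2606.01799.
- Weber (1992). On the Gittins index for multiarmed bandits. Ann. Appl. Probab.
- Yue, Broder, Kleinberg, Joachims (2012). The $K$-armed dueling bandits problem. J. Comput. Syst. Sci.
- Zhu, Wang, Ghaddar, Jiao, Wang (2023). Noisy computing of the OR and MAX functions. arXiv:2309.03986.

## Appendix A. Related Work

**Regret minimization.** Yue et al. (2012) introduced weak regret. Chen and Frazier (2017) bounded it with Winner Stays, which plays the two arms with the largest $S_i$. Algorithm 4 modifies that rule using linear boundaries, a device from sequential selection (Paulson, 1964). The sweeps and geometric self-play in Algorithm 3 follow their WS-S policy, whose leading coefficient under a global gap approaches $1/I$ with suitable tuning. Komiyama et al. (2015) give instance-optimal asymptotics for gap-weighted regret. We take the identify-then-exploit architecture from Wang and Ding (2026).

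**Pure exploration.** Adler et al. (1994) study playoff design, including adversarial games between nonwinners. Zhu et al. (2023) obtain the coefficient $1/I$ for totally ordered arms with a common error probability. Saad et al. (2026) give matrix-dependent identification bounds up to logarithmic factors, which complement our exact worst-case results.

**Searching for a biased coin.** Likelihood-ratio rules for coin search appear in Lai et al. (2011) and Chandrasekaran and Karp (2014). Our running-minimum lower bound is a form of Weber's (1992) prevailing-charge argument. Halving each group of equal status is familiar from Swiss tournaments and liar games (Spencer, 1992). Our contribution is the lossless simulation of coin search by duels against arbitrary nonwinners, including while a champion is retained.

## Appendix B. The Statistical Primitive

Write $L_n,M_n$ for $L,M$ evaluated on the first $n$ flips of a fair coin. Then $A(x)=\sum_{n\ge0}\Pr(M_n>x)$ and $Z=\sum_{n\ge0}\mathbb E[M_n]\ge1$. Since $M_n\le\min\{1,L_n\}$ and $\mathbb E\sqrt{L_n}=\rho^n$,
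$$\mathbb E[M_n]\le\rho^n,\qquad\Pr(M_n>x)\le\rho^n/\sqrt x.\tag{3}$$

**Proof of Lemma 1.** (a) Let $\sigma=\min\{n:L_n\le x\}$. Then $\mathbb E[\sigma]=A(x)<\infty$. The walk $\log L_n$ has drift $-\kappa/2$, and $\log L_\sigma\in[\log x-d,\log x]$. Wald's identity gives the bounds.

(b) The first three properties follow from (1) and $Z\ge1$. For the rest, insert (a) into (1) and use $\int_0^1(\log\frac1x-a)_+dx=e^{-a}$ for $a\ge0$, together with $\int_0^1\log^2\frac1x\,dx=2$. As $g\to0$, we have $d=O(g)$ and $\kappa=4g^2(1+O(g^2))$.

(c) The infimum $Y$ is attained almost surely, because the likelihood ratio tends to infinity under the $p$-coin. For $x<1$, a change of measure gives $\Pr(Y\le x)=\mathbb E[L_\sigma]\le x$. Since $L_\sigma=M_\sigma$, the process $(M_{\sigma+k}/L_\sigma)_{k\ge0}$ is a copy of $(M_k)$ independent of $L_\sigma$. Hence
$$Z\,\mathbb E[L_\sigma]=\mathbb E\sum_{k\ge\sigma}M_k=\sum_{y\le x}y\,\nu(y).$$
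Thus $\Pr(Y=y)=y\nu(y)/Z$ for $y<1$. The same holds for $y=1$, because $Z=\sum_yy\nu(y)$.

Given $Y=y$, the variable $2\Lambda$ is uniform on $J_y=[A(y),A(y)+\nu(y)]$. These intervals have disjoint interiors. Those with $y>x$ lie in $[0,A(x)]$ and have total length $A(x)$. Writing $y=\int_0^1\mathbf 1\{y>x\}\,dx$, we obtain
$$\Pr(\Lambda>s)=\frac1Z\sum_yy\,\big|J_y\cap(2s,\infty)\big|=\frac1Z\int_0^1(A(x)-2s)_+dx.\qquad\blacksquare$$

## Appendix C. Swiss-Guided Identification

**Proof of Theorem 1.**

*Capacities.* Every listed cell has even capacity $n_v\ge N^{2/5}$. A cell is processed after its parent, by the sorting rule. Split sends at most $n_v/2$ arms to each child, so by induction no cell exceeds its capacity. Each call uses at most $n_v/2$ duels, so the clock bounds the number of duels outside playoffs. Since $KB\le2N$, the listed capacities sum to at most $2ND$, and the clock ends at or below $ND$. There are therefore at most $N^{1/4}D+1$ playoffs.

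*Playoff cost.* Finalists arise in three ways.

- By (3), at most $KB\Pr(M_{D-1}>x_0)\le2N\rho^{D/2-1}$ arms reach length $D$.
- A call that does not deactivate the champion has surplus at most $N^{-1/10}n_v$. These calls contribute at most $2N^{9/10}D$ finalists.
- Each deactivation contributes at most $B\le2\sqrt N$ finalists, and there is at most one deactivation per playoff.

Each finalist causes at most one match of $m\le C\log N$ duels. All playoffs together thus use at most $CN^{1-\gamma}$ duels on every sample path. This also proves the bound on the length of the search.

*The winner's path.* Each preliminary mark of $a^\star$ is $1$ with conditional probability at least $p$. Line 3 of Split can only raise that mark or make $a^\star$ a finalist. Generate its successive marks from fresh uniform variables. This gives i.i.d. Bernoulli$(p)$ variables $\xi_k$, independent of the placement, such that its $k$th bit is at least $\xi_k$. Its batch is uniform, so we may write it as $b=\lceil KU\rceil$ with $U$ independent of $\xi$. Define $Y$ and $\Lambda$ as in Lemma 1.

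With probability at least $1-x_0\ge1-CN^{-\gamma}$, we have $Y>x_0$. Every record $v$ held by $a^\star$ then satisfies $M(v)\ge Y>x_0$. Hence every cell it enters with $|v|<D$ is listed, and it becomes a finalist. Each cell $(v',b')$ processed up to that moment has either $M(v')>Y$, or $M(v')=Y$ and $b'\le b$. The clock at that moment is therefore at most
$$\frac B2\big(KA(Y)+b\,\nu(Y)\big)\le KB\Lambda+\frac B2\nu(Y)\le N\Lambda+BA(x_0).$$
The last step uses $KB\le N+B$ and $\max\{2\Lambda,\nu(Y)\}\le A(x_0)$. Lemma 1(a) gives $A(x_0)\le C\log N$. The next playoff starts within $N^{3/4}+B$ further clock units. After adding the total playoff cost, that playoff ends by round $N\Lambda+CN^{1-\gamma}$.

*Retention.* By the Azuma–Hoeffding inequality, $a^\star$ loses a given playoff match with probability at most $e^{-2g^2m}\le N^{-4}$. It plays at most $N$ such matches.

When $a^\star$ is the active champion, the conditional means of the marks in a call sum to at most $n_v/2$. It is then deactivated with probability at most $\exp(-2N^{-1/5}n_v)\le\exp(-2N^{1/5})$. There are at most $K2^D\le N$ calls. If neither failure occurs, $a^\star$ wins its first playoff and takes part in every later duel. $\blacksquare$

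## Appendix D. Objective-Specific Guarantees

### D.1 Verification

**Lemma 2.** The following hold conditionally on the history before a call Verify$(c,\delta)$.

(a) If $c=a^\star$, the call aborts in sweep $\ell$ with probability at most $e^{-\varepsilon N\ell/4}$. Each sweep has conditional expected length at most $(N-1)/\varepsilon$.

(b) If $c\ne a^\star$, the call completes $\ell$ sweeps with probability at most $r^{-\ell}$. Its expected duration, including self-play, is at most $CN$.

**Proof.** (a) The champion's cumulative lead has drift at least $\varepsilon$ per duel. Sweep $\ell$ ends when this lead first reaches $(N-1)\ell$. Optional stopping gives the bound on the length. An abort in sweep $\ell$ requires a lead below $\varepsilon n/2$ after $n=\lceil2N\ell/\varepsilon\rceil$ duels. By Azuma–Hoeffding, this has probability at most $e^{-\varepsilon^2n/8}$.

(b) In a match against $a^\star$, the quantity $r^{\text{lead of }c}$ is a nonnegative supermartingale. So each sweep is completed with conditional probability at most $1/r$. The expected duration is at most $\sum_\ell r^{-(\ell-1)}\lceil2N\ell/\varepsilon\rceil+\sum_\ell\ell^{-2}\le CN$. $\blacksquare$

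### D.2 Upper bounds in Theorems 2–4

An *attempt* consists of one search and one verification. It *fails* if its champion is wrong or its verification aborts. By Theorem 1 and Lemma 2, each attempt fails with conditional probability at most $CN^{-\gamma}\le1/2$. The expected number of attempts is thus at most two.

Let $\mathcal E$ be the event that the first attempt satisfies the conclusion of Theorem 1 and never aborts. Then $\Pr(\mathcal E^c)\le CN^{-\gamma}$. On $\mathcal E$, the recommendation is correct and no weak regret is incurred after round $N\Lambda+CN^{1-\gamma}$. Lemma 1(b,c) now gives the upper bound in Theorem 2.

For Theorem 3, the regret on $\mathcal E$ is at most $\min\{T,N\Lambda\}+CN^{1-\gamma}$, and
$$\mathbb E\min\{T,N\Lambda\}=N\int_0^{T/N}\beta(s)\,ds.$$
Each search costs at most $CN\log N$. Each wrong verification costs at most $CN$ in conditional expectation, and a correct one has no weak regret. A wrong first champion and a second attempt both require $\mathcal E^c$. The contribution of $\mathcal E^c$ is therefore at most $CN^{1-\gamma}\log N$, which is absorbed by decreasing $\gamma$.

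For Theorem 4, the expected number of attempts with a wrong champion is at most one. Each reports with conditional probability at most $r^{-\ell_\delta}\le\delta$. An attempt that does not fail completes sweep $\ell_\delta$, so a report occurs almost surely. This proves $\delta$-correctness.

All searches and wrong verifications together take at most $CN\log N$ rounds in expectation. Consider the verifications with $c=a^\star$ that start sweep $k$. All but at most one of them abort in a sweep $\ell\ge k$, so their expected number is at most $1+2\sum_{\ell\ge k}e^{-\varepsilon N\ell/4}$. By Lemma 2(a), sweeps $1,\dots,\ell$ of all correct verifications have total expected length at most
$$(N-1)\ell/\varepsilon+C.\tag{4}$$
No self-play precedes the report, so (4) with $\ell=\ell_\delta$ gives the bound on $\mathbb E[\tau]$, since $\varepsilon\log r=I$.

For strong regret, let $\ell$ be the least integer with $\ell\ge\ell_\delta$ and $\lfloor r^\ell/\ell^2\rfloor\ge T$. Then $\ell\le\log_r\max\{T,1/\delta\}+C\log\log T+C$. No sweep $\ell+1$ starts by time $T$, and correct self-play is free. Applying (4) completes the proof. $\blacksquare$

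### D.3 Lower bounds in Theorems 2 and 3

Let $P_0$ be the matrix with every pair tied. Fix $t$ and put $s=t/N$. Let $n_i$ count the duels of arm $i$ against other arms in the first $t$ rounds, so that $\sum_in_i\le2t$. Extend the sequence of its outcomes by independent fair bits. Under $P_0$, every bit is fair given the past, so the extended sequence is i.i.d. fair. Write $L^i_k,M^i_k$ for its likelihood ratios and running minima.

The likelihood ratio of the history under $P_i$ relative to $P_0$ is $L^i_{n_i}$. For $k\ge n_i$, we have $M^i_k\le L^i_{n_i}M(u)$, where $u$ consists of the first $k-n_i$ added bits. Consequently,
$$\mathbb E_0\Big[\sum_{k\ge n_i}M^i_k\ \Big|\ \text{history},\Pi\Big]\le ZL^i_{n_i}.$$
Using (3) and $M^i_k\le1$, we get
$$Z\,{\Pr}_{P_i}(i\notin\Pi)\ge\mathbb E_0\sum_{k\ge n_i}M^i_k-\sum_{k\ge0}\min\{{\Pr}_0(i\in\Pi),\rho^k\}.$$
Since $\sum_i\Pr_0(i\in\Pi)\le2$, the last sum has average over $i$ at most $\sum_k\min\{2/N,\rho^k\}\le C\log N/N$.

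Define
$$f(v)=\frac1N\sum_i{\Pr}_0\big(n_i>|v|\text{ and the outcomes of }i\text{ begin with }v\big).$$
Then $0\le f(v)\le2^{-|v|}$ and $\sum_vf(v)\le2s$. The average miss probability $u_t=\frac1N\sum_i\Pr_{P_i}(i\notin\Pi)$ satisfies
$$Zu_t\ge\sum_vM(v)\big(2^{-|v|}-f(v)\big)-C\log N/N.$$
Let $y=\inf\{x\in(0,1]:A(x)\le2s\}$. By (1),
$$Z\beta(s)=\int_0^y(A(x)-2s)\,dx=\sum_v2^{-|v|}\min\{M(v),y\}-2sy.$$
Subtract this identity and use $2sy\ge y\sum_vf(v)$. The result is
$$Z\big(u_t-\beta(s)\big)+\frac{C\log N}N\ge\sum_v\Big[(M(v)-y)_+\big(2^{-|v|}-f(v)\big)+(y-M(v))_+f(v)\Big].\tag{5}$$
The right side is nonnegative, which proves Theorem 2.

For Theorem 3, take $\Pi=\{i_{t+1},j_{t+1}\}$ and sum over $0\le t<\min\{T,\kappa^{-1}N\log N\}$. The error terms total at most $C\log^2N$. By Lemma 1(b), the omitted part of $N\int\beta$ is at most $C$. $\blacksquare$

### D.4 Lower bounds in Theorem 4

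Work on $P_1$. For $j\ne1$, obtain $P^{(j)}$ by making $j$ beat every other arm with probability $p$. This instance satisfies Assumption 1.

We use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). For a stopping time $\sigma$, let $H_j(\sigma)$ be the $P_1$-expectation of the sum of the one-round divergences from $P_1$ to $P^{(j)}$ up to $\sigma$. Every event $E$ determined at $\sigma$ satisfies $H_j(\sigma)\ge\mathrm{kl}(\Pr_{P_1}(E),\Pr_{P^{(j)}}(E))$.

A duel $(1,j)$ contributes $I$ to $H_j$. A duel between two distinct nonwinners contributes $\mathrm{kl}(\frac12,p)=\kappa/2$ for each of them. Hence
$$\sum_{j\ne1}H_j(\sigma)\le I\,\mathbb E[\sigma-R_\sigma^{\rm weak}]+\kappa\,\mathbb E[R_\sigma^{\rm weak}].$$
For (a), we may assume $\mathbb E[\tau]<\infty$. The event that arm 1 is reported gives $H_j(\tau)\ge\mathrm{kl}(1-\delta,\delta)$, and (2) follows.

For (b), let $E$ be the event that $(1,1)$ is played at least $T/2$ times in the first $T$ rounds. Markov's inequality gives $\Pr_{P_1}(E)\to1$ and $\Pr_{P^{(j)}}(E)\le T^{-1+o(1)}$. Thus $H_j(T)\ge(1-o(1))\log T$. Only duels of distinct arms contribute to $\sum_jH_j(T)$. Each contributes at most $I$, because $\kappa<I$ by (7) below, and each costs one unit of strong regret. $\blacksquare$

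## Appendix E. Gap-Oblivious Extension

**Proof of Proposition 1.** Use primes for quantities defined with $g'$. The ratio
$$\frac\kappa d=1-\frac{\log(1+\varepsilon)}{-\log(1-\varepsilon)}$$
is strictly increasing in $\varepsilon$. We can therefore choose an integer $a\ge2$ with $s_1=(a+2)d/\kappa<s_2=(a-1)d'/\kappa'$.

Let $v$ consist of $a$ losses, so that $M(v)=(2q)^a$ and $M'(v)=(2q')^a$. For $s\in(s_1,s_2)$, Lemma 1(a) shows that the thresholds in (5) satisfy $y\le(2q)^{a+1}$ and $y'\ge(2q')^{a-1}$. Thus $M(v)-y$ and $y'-M'(v)$ are both at least a constant $\zeta>0$.

The number $f(v)$ is defined under $P_0$, so it is the same for both gaps. The two right sides of (5) therefore sum to at least $\zeta(2^{-a}-f(v))+\zeta f(v)=\zeta2^{-a}$. Now sum over $t$ as in Appendix D.3. The two average regrets total at least
$$\Big(\omega(g)+\omega(g')+\frac{\zeta2^{-a}(s_2-s_1)}{\max\{Z,Z'\}}\Big)N-O(\log^2N).\qquad\blacksquare$$

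**Proof of Theorem 5.** The case $N=2$ is trivial. Put $\varepsilon=2\Delta^\star$. For $z>0$, let $a=z/2$ and $b=\sqrt2/z$. Squaring shows that
$$X_i\le z\iff S_i\ge bn_i-a.\tag{6}$$
Let $z^\star$ be the supremum over time of $X_{a^\star}$. Suppose $b<\varepsilon$. By Hoeffding's lemma, $\exp\{-2(\varepsilon-b)(S_{a^\star}-bn_{a^\star})\}$ is a supermartingale. The maximal inequality gives
$$\Pr(z^\star>z)\le e^{-2a(\varepsilon-b)}=e^{\sqrt2-\varepsilon z}.$$
So $z^\star$ is stochastically dominated by $(\sqrt2+E)/\varepsilon$, where $E$ is a standard exponential variable.

The third-smallest index never decreases, since only the two smallest indices change in a round. Suppose that $a^\star$ is omitted in round $t$, and take any $z>z^\star$. At the start of that round, the third-smallest index is at most $z$. Hence every arm selected in rounds $1,\dots,t$ had index at most $z$ when it was selected.

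Apply (6) just before each arm's latest duel. After round $t$, every arm satisfies $S_i\ge b(n_i-1)-a-1$, and this also holds for arms that have not played. Since $\sum_iS_i=0$ and $\sum_in_i=2t$,
$$t\le\frac{N(a+1+b)}{2b}=\frac N2\Big(\frac{z^2+2z}{2\sqrt2}+1\Big).$$
Letting $z\downarrow z^\star$ bounds the last round that omits $a^\star$. Taking expectations gives
$$\mathbb E[R_\infty^{\rm weak}]\le\frac N2\Big(\frac{1+\sqrt2}{\varepsilon^2}+\frac{1+1/\sqrt2}{\varepsilon}+1\Big).$$
This implies the claim because $\Delta^\star\le1/2$. $\blacksquare$

## Appendix F. Positive Global Gap

### F.1 Lower bound in Proposition 2

Under $Q_0$, orient all pairs independently and uniformly, each with gap $g$. Let $Q_i$ be this prior conditioned on $i$ beating every arm. It is supported on the class in Proposition 2.

Given the first $t$ rounds, the orientations remain independent under $Q_0$. Let $m_{ij}=-m_{ji}$ be the posterior mean of the sign that is $+1$ when $i$ beats $j$. The likelihood ratio of the history under $Q_i$ is $W_i=\prod_{j\ne i}(1+m_{ij})$. Put $F_i=\sum_jm_{ij}$ and $V_i=\sum_jm_{ij}^2$. The $m_{ij}$ are martingales, and each round changes at most one pair. Hence $\mathbb E_0F_i=0$ and $\mathbb E_0F_i^2=\mathbb E_0V_i$.

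*Information per duel.* Let $\psi(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$. Then
$$\psi(x)=\sum_{k\ge1}\frac{x^{2k}}{k(2k-1)},\qquad I=\kappa+\psi(\varepsilon).\tag{7}$$
A duel on a pair with posterior mean $m$ has outcome $y=\pm1$ with probability $(1+\varepsilon my)/2$. It updates $m$ to $(m+\varepsilon y)/(1+\varepsilon my)$. The expected increase of $-\log(1-m^2)$ is therefore $\kappa+\psi(\varepsilon m)$. The expected increase of $m^2$ is
$$\frac{\varepsilon^2(1-m^2)^2}{1-\varepsilon^2m^2}\le\varepsilon^2(1-m^2)\le\psi(\varepsilon)-\psi(\varepsilon m).$$
The two increases sum to at most $I$. Summing over rounds gives
$$\sum_i\mathbb E_0\big[-\log W_i+V_i/2\big]\le tI.\tag{8}$$

*A pointwise inequality.* We claim that
$$W_i\ge1+F_i-F_i^2/2-3V_i/2.\tag{9}$$
If $V_i\ge1$, the right side is nonpositive. If $V_i=0$, both sides equal one. Otherwise put $x=\sqrt{V_i}\in(0,1)$. The function $(m-\log(1+m))/m^2$ is decreasing, and every $m_{ij}$ is at least $-x$. Hence $\log W_i\ge F_i+x+\log(1-x)$. It follows that
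$$W_i\ge(1-x)(1+x+F_i)=1+F_i-x^2-xF_i,$$
which implies (9) because $xF_i\le(x^2+F_i^2)/2$.

*Conclusion.* Let $\Pi$ be a set of exactly two arms containing the next selected pair. Put $u_t=\frac1N\sum_iQ_i(i\notin\Pi)$. The right side of (9) is at most $3/2$, so
$$Q_i(i\notin\Pi)\ge1-2\,\mathbb E_0V_i-\tfrac32Q_0(i\in\Pi).$$
Data processing and convexity give $\frac1N\sum_i\mathbb E_0[-\log W_i]\ge\mathrm{kl}(1-2/N,u_t)$. Substituting both estimates into (8) yields
$$\frac{tI}N\ge\mathrm{kl}(1-2/N,u_t)+\frac{1-u_t}4-\frac3{4N}.$$
Thus, for fixed $u\in(0,1)$, we have $u_t>u$ for at least $N(\log\frac1u+\frac{1-u}4-o(1))/I$ values of $t$. The average weak regret is at least $\sum_tu_t$. Integrating over $u$ and applying Fatou's lemma gives $\omega_-(g)\ge(1+\frac18)/I$. Since $I\sim8g^2$ and $\omega(g)\sim1/(4g^2)$, the bound $9/16$ follows.

### F.2 Upper bounds in Proposition 2

Theorem 3 gives $\omega_+(g)\le\omega(g)$. For the strict improvement, put $\phi=(1+\sqrt5)/2$, $z=1/\phi$, and $h=\lceil\operatorname{artanh}z/\operatorname{artanh}\varepsilon\rceil$. Run SG-ITE with gap bound $z/2$, replacing each duel of distinct arms by a match that ends when one arm leads by $h$.

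By the gambler's-ruin formulas, $a^\star$ wins each match with probability at least $(1+z)/2$. A match with gap $g$ has expected length $(h/\varepsilon)\tanh(h\operatorname{artanh}\varepsilon)$. Larger gaps shorten the expected length, because the law of the length $n$ is the fair-coin law tilted by $(1-\varepsilon^2)^{n/2}$. Conditioning at the start of each match and applying Theorem 3 gives
$$\limsup_{g\to0}4g^2\omega_+(g)\le z\operatorname{artanh}(z)\;\omega(z/2).\tag{10}$$

It remains to evaluate $\omega(z/2)$. At this gap, $2p=\phi$ and $2q=\phi^{-2}$, so $\log_\phi L_n$ is a fair walk with steps $+1$ and $-2$. Stop the martingale $(-z)^{\log_\phi L_n}$ when the walk first becomes negative. It is bounded until then, so optional stopping shows that the walk lands at $-1$ with probability $z^2$ and at $-2$ with probability $z$. By Wald's identity, this takes $2\phi$ steps in expectation.

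The probability $U_j$ that the running minimum takes the value $z^j$ satisfies $U_j=z^2U_{j-1}+zU_{j-2}$, with $U_0=1$ and $U_1=z^2$. Hence $U_j=z+z^2(-z)^j$ and $\nu(z^j)=2\phi U_j$. We use the identity
$$\sum_{j,l\ge0}a^jb^lz^{\max\{j,l\}}=\frac{1-abz^2}{(1-az)(1-bz)(1-abz)}$$
with $a,b\in\{1,-z\}$. Formula (1) becomes
$$\omega(z/2)=\frac\phi2\cdot\frac{\sum_{j,l}U_jU_lz^{\max\{j,l\}}}{\sum_jU_jz^j}=\frac\phi2\cdot\frac{5.12147\ldots}{1.89442\ldots}<2.1872 .$$
Finally, $z\operatorname{artanh}z<0.4462$, so the right side of (10) is below $0.976$. $\blacksquare$
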